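\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\htau}{\hat{\tau}}
\newcommand{\hatt}{\hat{t}}
\newcommand{\Qc}{\mathcal{Q}}

\title{Departure Time Choice with Parametric Heterogeneity: The Role of Order Preservation in Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bar-Gera, Boyles and Ravner studied a bottleneck whose users have monotonically related earliness and lateness penalties. They proved that no day-to-day dynamic that follows local pressure and preserves the departure order converges from all small perturbations of equilibrium. We determine which of these two restrictions matters. Locality is unnecessary: the conclusion holds for every order-preserving better-response dynamic, with a fixed or a free departure window. Order preservation cannot be dropped. If each traveler adopts her equilibrium departure time as soon as it would have been cheaper than her current one, the process is Lyapunov stable and converges from every bounded initial state without mass departures. On states that have a departure rate, we also construct a Lyapunov stable, globally convergent dynamic in which nobody moves against local pressure. Both convergence results extend to any joint distribution of the penalties with a bounded, compactly supported density, given an equilibrium. Both dynamics take the equilibrium departure times as an input.
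\end{abstract}

\section{Introduction}

The bottleneck model of \citet{vickrey69} is the standard description of departure time choice, yet many natural adjustment processes fail to reach its equilibrium. Most results of this kind concern a particular process. Recently \citet{bbr26}, henceforth BBR, obtained one for an entire class. In their model, travelers with higher earliness penalties have lower lateness penalties, and each has a unique best departure time at equilibrium. They consider ordered local pressure-related (OLP) dynamics, in which the departure order never changes and nobody moves in a direction in which her cost is locally increasing. Their main theorem says that no such dynamic converges from all small perturbations, even one designed with full knowledge of the equilibrium.

BBR leave open the cases of non-local dynamics, of dynamics that change the order, and of general joint distributions of the penalties. They regard both of their restrictions as favorable to stability, and so expect instability to persist when order preservation is dropped. We settle the first two questions for their model, and find that the answers differ.

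We first prove instability without locality. Apart from order preservation, we assume only that a traveler does not depart earlier when local pressure pushes her later \emph{and} every earlier time is more expensive. This covers OLP dynamics and all ordered better responses. On the state space of BBR, the largest shortfall of the queue below equilibrium then never shrinks, so convergence fails from an open dense set of profiles. Ordered better responses also remain unstable when the departure window may move.

We then show that the theorem is false without order preservation. The key fact is that in every non-equilibrium state without mass departures, a positive mass of travelers would gain by moving to their own equilibrium departure times. Letting exactly those travelers move gives a Lyapunov stable dynamic that converges globally. With more work we obtain the same conclusion, on states that have a departure rate, while respecting local pressure. These two results also hold for any equilibrium of a population whose penalties have a bounded, compactly supported joint density.

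Our convergent dynamics use the equilibrium departure times. They therefore settle stability in the sense of BBR, which asks whether a class contains a converging member. They do not explain how uninformed travelers would discover the equilibrium.

\section{Literature review}

For identical travelers, \citet{iryo08}, \citet{guo18} and \citet{iryo19} found non-convergence or instability under several standard evolutionary dynamics. \citet{lamotte21} showed that the cost map is monotone exactly when marginal utility at the destination is non-increasing, a condition that fails in the morning commute. For a kinematic wave model, \citet{bressan26} proved well-posedness of a non-local adjustment equation whose simulations suggest instability.

There are also positive results for identical travelers. \citet{jin18} proved global stability of a process in which travelers plan arrival times and then choose departure times that balance costs, and \citet{jin21} studied stable dynamics with moves between adjacent time slots. The work closest to our convergence results is that of \citet{satsukawa24}. They show that a game with finitely many identical travelers is weakly acyclic: from any profile, some sequence of better responses reaches an $\epsilon$-Nash equilibrium. Their path fixes travelers at equilibrium departure times one by one, starting from the earliest. The idea of leaving travelers in place once they reach such times is theirs. In our setting travelers are not interchangeable, the equilibrium is exact, and the proof is different. In particular, Theorem~\ref{thm:reference} needs no prescribed order of moves.

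With heterogeneous travelers, the equilibrium has sorting properties that \citet{akamatsu21} explain through optimal transport. The strongest instability result we know of in this setting is Theorem~3 of BBR, whose proof examines the point of largest deviation from equilibrium. Section~\ref{sec:ordered} builds on that idea, replacing the comparison of derivatives by a comparison with all earlier departure times.

\section{Model and notation}
\label{sec:model}

Travelers $n\in[0,N]$ use a bottleneck of capacity $s$. The mass of a set of travelers is its Lebesgue measure, written $|\cdot|$. Arriving at time $t$ has schedule cost $\sigma_n(t)=\beta(n)[-t]^++\gamma(n)[t]^+$. We consider two kinds of population.
\begin{itemize}
\item In a \emph{monotone} population, which is the model of BBR, $\beta$ is continuous and strictly increasing with values in $(0,1)$, and $\gamma$ is continuous, strictly decreasing and positive.
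\item In a \emph{diffuse} population, $(\beta,\gamma)$ is measurable, and its distribution has a bounded density with compact support in $(0,1)\times(0,\infty)$.
\end{itemize}
In both cases $g_n(t)=t+\sigma_n(t)$ is linear on each side of $0$, with slopes in a fixed interval $[a,b]$, where $0<a<1<b$.

A \emph{state} is a bounded measurable assignment $\tau(n)$ of departure times whose distribution $\mu$ has no atoms. States that agree almost everywhere are identified. With $F(x)=\mu((-\infty,x])$, the arrival time and the cost of departing at $x$ are
\begin{equation}\label{eq:A}
A(x)=\sup_{y\le x}\Big\{y+\frac{F(x)-F(y)}{s}\Big\},\qquad c_n(x)=g_n(A(x))-x .
\end{equation}
Thus $c_n(x)$ is the queueing delay $A(x)-x$ plus the schedule cost. We write $c_n(x\mid\tau)$ when the state must be specified. The following facts are immediate from \eqref{eq:A}.
\begin{enumerate}
\item[(Q1)] $A$ is continuous and $A(x)\ge x$, with equality for large $|x|$. Hence $c_n(x)\ge\sigma_n(x)$, with equality where $A(x)=x$.
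\item[(Q2)] $sA=F+I$, where $I(x)=\sup_{y\le x}\{sy-F(y)\}$ is nondecreasing, Lipschitz, and locally constant where $A(x)>x$.
\item[(Q3)] Any two states satisfy $\|A_1-A_2\|_\infty\le(2/s)\|F_1-F_2\|_\infty$.
\end{enumerate}
Weak convergence to an atomless distribution implies uniform convergence of $F$. By (Q3), the costs then converge uniformly in $n$ and $x$.

A state $\htau$ is an \emph{equilibrium} if $\htau(n)$ minimizes $c_n(\cdot\mid\htau)$ for almost every $n$. Hats denote equilibrium quantities, and $\hatt(n)=\hat A(\htau(n))$. For a monotone population, Theorems~1 and~2 of BBR and their proofs give the following. The equilibrium exists and is unique. The function $\htau$ is continuous and strictly increasing, and $\htau(n)$ is the only minimizer of $\hat c_n$ for every $n$. The arrival times $\hatt(n)=\tau_s+n/s$ fill a window $[\tau_s,\tau_e]$ with $\tau_s<0<\tau_e$. The delay $\hat Q(t)$ at arrival time $t$ vanishes at both ends of the window, and its slope at $\hatt(n)$ is $\beta(n)$ before time $0$ and $-\gamma(n)$ after it. For a diffuse population we assume that an equilibrium $\htau$ is given.

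A state is \emph{regular} if $\mu$ has a density $r$, its departure rate. By (Q2), $A'\ge r/s$ almost everywhere, with equality where there is a queue, and $\mu(\{A=0\})=0$. So the \emph{pressure}
\begin{equation}\label{eq:p}
p(n)=c_n'(\tau(n))=g_n'\big(A(\tau(n))\big)A'(\tau(n))-1
\end{equation}
exists for almost every $n$. It is positive where $r>s/a$, and negative where there is a queue and $r<s/b$. Positive pressure favors departing earlier.

\begin{definition}
A step from $\tau$ to $\tau'$ is \emph{pressure-related} if $c_n(\tau'(n)\mid\tau)\le c_n(\tau(n)\mid\tau)$ for almost every $n$. It is \emph{strict} if the inequality is strict for almost everyone who moves. A pressure-related step between regular states is \emph{local} if $[\tau'(n)-\tau(n)]\,p(n)\le0$ for almost every $n$.
\end{definition}

These are the classes described in Section~5.2 of BBR. As in that paper, locality restricts the direction of a move but not its length, and it is expressed by a weak inequality.

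We measure the deviation of the queue from equilibrium by
\[
d(\tau)=\sup_x\big|A(x)-x-\hat Q(A(x))\big|,\qquad \hat Q(t)=t-\hat A^{-1}(t).
\]
This compares delays at equal arrival times. The inverse exists by Lemma~\ref{lem:lip} below.

\begin{definition}
A \emph{dynamic} is a map $Y$ from a set of states to itself with $Y(\htau)=\htau$. It is \emph{converging} if $d(Y^k(\tau))\to0$ for all $\tau$ in its domain with $\|\tau-\htau\|_\infty$ sufficiently small. The equilibrium is \emph{stable} with respect to a class of dynamics if some member is converging, and \emph{unstable} otherwise.
\end{definition}

On the state space of BBR, recalled in Section~\ref{sec:ordered}, both $d(\tau)$ and $\|\tau-\htau\|_\infty$ equal their distance $\max|Q-\hat Q|$. The definition therefore extends theirs.

\section{Equilibrium properties}

We need two properties of equilibrium, both valid for either kind of population. The first controls its rates, and the second quantifies the strictness of each traveler's choice.

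\begin{lemma}\label{lem:lip}
For $x_1<x_2$ we have $\hat F(x_2)-\hat F(x_1)\le(s/a)(x_2-x_1)$ and $\hat A(x_2)-\hat A(x_1)\ge(x_2-x_1)/b$. Consequently every state satisfies
\begin{equation}\label{eq:d}
d(\tau)\le(2b/s)\|F-\hat F\|_\infty\le(2b/a)\|\tau-\htau\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
If $x_2$ is optimal for some traveler, then $a[\hat A(x_2)-\hat A(x_1)]\le x_2-x_1$, and (Q2) gives the first bound. It extends by continuity to $x_2$ in the support of $\hat\mu$. It then holds for all $x_2$, because $\hat F$ is locally constant off the support.

In the same way, optimality of $x_1$ gives the second bound when $x_1$ is in the support. The bound is clear when $\hat A(x_1)=x_1$. In the remaining case, $\hat A$ would be constant between $x_1$ and the last support point before it, contradicting the bound at that point.

Finally, $d(\tau)=\sup_x|\hat A^{-1}(A(x))-x|\le b\|A-\hat A\|_\infty$. Now use (Q3) and the first bound.
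\end{proof}

Let $L(n,x)=\hat c_n(x)-\hat c_n(\htau(n))$ be the loss from deviating to $x$ at equilibrium. Let $T(\eta,\epsilon)$ be the set of travelers $n$ for whom some $x$ satisfies both $|x-\htau(n)|\ge\eta$ and $L(n,x)\le\epsilon$.

\begin{lemma}\label{lem:strict}
For almost every $n$, $L(n,x)>0$ for all $x\ne\htau(n)$. Moreover, if $\eta>0$ and the Borel sets $Z_\epsilon$ decrease to the empty set as $\epsilon\downarrow0$, then
\[
|\{n\in T(\eta,\epsilon):\htau(n)\in Z_\epsilon\}|=o(\epsilon).
\]
\end{lemma}
\begin{proof}
For a monotone population, $L$ is continuous, is positive off the graph of $\htau$, and tends to infinity with $|x|$ uniformly in $n$. So $T(\eta,\epsilon)$ is empty for small $\epsilon$. The diffuse case is proved in Appendix~\ref{app:diffuse}.
\end{proof}

\section{Equilibrium instability: ordered dynamics}
\label{sec:ordered}

In this section the population is monotone. We first introduce a condition that is implied both by local pressure and by cost improvement. We then show that, together with order preservation, it prevents convergence.

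\subsection{Weakly myopic dynamics}

A state is \emph{ordered} if $\tau$ is strictly increasing. We always use its right-continuous version, taken left-continuous at $N$, which is upper semicontinuous. Given $n$, let $n_0$ maximize $\tau(m)-m/s$ over $m\in[0,n]$. Since $F(\tau(m))=m$, and $y\le\tau(F(y))$ for $y\le\tau(n)$, equation \eqref{eq:A} gives
\begin{equation}\label{eq:busy}
A(x)=\tau(n_0)+\frac{F(x)-n_0}{s}\qquad\text{for }\tau(n_0)\le x\le\tau(n).
\end{equation}
An ordered state is \emph{aligned} if $A(\tau(n))=\hatt(n)$ for every $n$. In that case $\tau(0)=\tau_s$, and we may take $n_0=0$.

The state space $\Qc$ of BBR consists of the continuous, piecewise continuously differentiable profiles $Q$ on $[\tau_s,\tau_e]$ that vanish at the ends, are positive inside, and have $D(t)=t-Q(t)$ strictly increasing. We identify $Q$ with the aligned state $\tau(n)=D(\hatt(n))$. Write $n(t)$ for the inverse of $\hatt$. A step from $Q\in\Qc$ to $\tilde Q\in\Qc$ is \emph{OLP} if
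\begin{equation}\label{eq:olp}
[\tilde Q(t)-Q(t)]\,[g'_{n(t)}(t)-D'(t)]\ge0
\end{equation}
wherever the derivatives exist. Theorem~3 of BBR states that the equilibrium is unstable with respect to OLP dynamics on $\Qc$.

\begin{definition}
Traveler $n$ is \emph{locked} in an ordered state if $c_n(x)>c_n(\tau(n))$ for all $x<\tau(n)$, and
\[
\liminf_{x\uparrow\tau(n)}\frac{c_n(x)-c_n(\tau(n))}{\tau(n)-x}>0 .
\]
A step between ordered states is \emph{weakly myopic} if no locked traveler moves to an earlier time.
\end{definition}

\begin{lemma}\label{lem:classes}
Every pressure-related step between ordered states is weakly myopic, and so is every OLP step.
\end{lemma}
\begin{proof}
The cost $c_n(x)$ is jointly continuous. By taking one-sided limits, the inequality defining a pressure-related step therefore holds for every $n$. This proves the first claim.

In an OLP step traveler $0$ does not move. Suppose $n>0$ is locked, and put $t=\hatt(n)$. Since $c_n(D(u))=g_n(u)-D(u)$, there is $\kappa\in(0,1)$ such that $g_n(t)-g_n(u)\le(1-\kappa)[D(t)-D(u)]$ for $u$ just below $t$. Hence $D'(t-)>g_n'(t-)$, and the second factor in \eqref{eq:olp} is negative on an interval just below $t$. There $\tilde Q\le Q$. Continuity gives $\tilde Q(t)\le Q(t)$, so traveler $n$ does not depart earlier.
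\end{proof}

\subsection{Instability without locality}

For an ordered state, put $\xi=\tau-\htau$ and define the \emph{lag}
\[
R(n)=\max_{0\le m\le n}\xi(m).
\]
On $\Qc$ we have $R(N)=\max(\hat Q-Q)$. The next lemma shows that travelers who set a new record for $\xi$, with a small margin, are locked.

\begin{lemma}\label{lem:lock}
Let $\tau$ be ordered and $\eta>0$, and suppose that $\xi(n)-\xi(m)\ge\eta(n-m)$ for all $m\le n$. Then traveler $n$ is locked if either
\begin{enumerate}
\item[(i)] $\tau$ is aligned and $\xi(n)>0$, or
\item[(ii)] $A(\tau(n))\le0$ and $\hatt(n)\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $n_0$ as in \eqref{eq:busy}, with $n_0=0$ in case (i). First let $\tau(n_0)\le x\le\tau(n)$, and put $m=F(x)$, so that $x\le\tau(m)$. By \eqref{eq:busy}, $A(\tau(n))-A(x)=(n-m)/s=\hatt(n)-\hatt(m)$. It follows that
\[
\Delta:=g_n(A(\tau(n)))-g_n(A(x))=g_n(\hatt(n))-g_n(\hatt(m)).
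\]
Indeed, the arguments coincide in case (i), and in case (ii) they all lie in $(-\infty,0]$, where $g_n$ is linear.

At equilibrium traveler $n$ does not prefer $\htau(m)$, so $\Delta\le\htau(n)-\htau(m)$. Also $\Delta\le b(n-m)/s$. Therefore
\[
\tau(n)-x\ge\tau(n)-\tau(m)\ge\Delta+\eta(n-m)\ge(1+\eta s/b)\Delta,
\]
and so
\begin{equation}\label{eq:slope}
c_n(x)-c_n(\tau(n))=\tau(n)-x-\Delta\ge\frac{\eta s}{b+\eta s}\,[\tau(n)-x].
\end{equation}

Now let $x<\tau(n_0)$. In case (i), $n>0$ because $\xi(0)=0$, and
\[
c_n(x)=\hat c_n(x)\ge\hat c_n(\htau(n))=c_n(\tau(n))+\xi(n).
\]
In case (ii), $A(\tau(n_0))=\tau(n_0)\le0$, and (Q1) gives
\[
c_n(x)\ge\sigma_n(x)=c_n(\tau(n_0))+\beta(n)[\tau(n_0)-x].
\]
Combined with \eqref{eq:slope}, either bound shows that $n$ is locked.
\end{proof}

\begin{theorem}\label{thm:ordered}
For a monotone population, let $\tau^0,\tau^1,\dots$ be ordered states joined by weakly myopic steps, with lags $R^k$.
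\begin{enumerate}
\item[(a)] If all the states are aligned, then $R^k(n)$ is nondecreasing in $k$ for every $n$, and $d(\tau^k)\ge R^0(N)$ for all $k$.
\item[(b)] With or without alignment, $R^{k+1}(n)\ge R^k(n)$ whenever $\hatt(n)\le0$ and $R^k(n)\le|\hatt(n)|$.
\item[(c)] If the steps are pressure-related and $\tau^0(0)=\tau_s+\epsilon$ with $0<\epsilon\le|\tau_s|$, then $d(\tau^k)\ge\beta(0)\epsilon$ for all $k$.
\end{enumerate}
In particular, the equilibrium is unstable with respect to weakly myopic dynamics on $\Qc$, and there is an open dense subset of $\Qc$ from which none of them converges to it. It is also unstable with respect to pressure-related dynamics on the set of all ordered states.
\end{theorem}
\begin{proof}
Fix $k$ and $n$, and let $n_\eta$ maximize $\xi^k(m)-\eta m$ over $[0,n]$. This traveler satisfies the record condition of Lemma~\ref{lem:lock}, and $\xi^k(n_\eta)\ge R^k(n)-\eta N$. If she is locked for all small $\eta$, then $R^{k+1}(n)\ge R^k(n)$.

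(a) Aligned states have $R(n)\ge\xi(0)=0$, so we may assume $R^k(n)>0$. Then case (i) applies for small $\eta$. In an aligned state, traveler $n$ has delay $\hat Q(\hatt(n))-\xi(n)$, so $d(\tau^k)\ge R^k(N)\ge R^0(N)$.

(b) By \eqref{eq:busy} and $\htau(n_0)\le\hatt(n_0)$, traveler $n$ arrives on day $k$ no later than $\hatt(n)+R^k(n)\le0$. Since $n_\eta\le n$, case (ii) applies.

(c) Traveler $0$ never queues, so
\[
\sigma_0(\tau^{k+1}(0))\le c_0(\tau^{k+1}(0)\mid\tau^k)\le c_0(\tau^k(0)\mid\tau^k)=\sigma_0(\tau^k(0)).
\]
Hence $\tau^k(0)\ge\tau_s+\epsilon$ for all $k$. There is thus never a queue at time $\tau_s+\epsilon$, whereas $\hat Q(\tau_s+\epsilon)\ge\beta(0)\epsilon$.

The last assertion follows from (c) with $\tau^0=\htau+\epsilon$. For the assertion about $\Qc$, apply (a) to the open set of profiles that lie below $\hat Q$ somewhere. To see that this set is dense, multiply any $Q\in\Qc$ by $\min\{1,(\tau_e-t)/\delta\}$. The product is in $\Qc$ and tends uniformly to $Q$ as $\delta\to0$. It is $o(\tau_e-t)$ near $\tau_e$, where $\hat Q(t)\ge\gamma(N)(\tau_e-t)$.
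\end{proof}

By Lemma~\ref{lem:classes}, this contains Theorem~3 of BBR. Since it concerns arbitrary sequences, it also covers rules that are random or use the whole history. Part (b) shows that, even with a free window, a positive lag among early travelers cannot shrink unless it first exceeds a fixed size.

\section{Equilibrium stability: dynamics that change the order}
\label{sec:stable}

In this section the population is monotone or diffuse. We first show that, out of equilibrium, some travelers always prefer their equilibrium departure times. This yields a converging pressure-related dynamic. We then show how to make such moves without opposing local pressure.

\subsection{Gains from adopting the equilibrium departure time}

For a later compactness argument we allow \emph{mixed states}. These are measures $\pi$ on pairs $(n,x)$ whose first marginal is Lebesgue measure on $[0,N]$ and whose second marginal $\mu$ is atomless and compactly supported. Costs are defined from $\mu$ by \eqref{eq:A}.

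\begin{lemma}\label{lem:key}
If a mixed state satisfies $c_n(x)\le c_n(\htau(n))$ for $\pi$-almost every $(n,x)$, then $x=\htau(n)$ for $\pi$-almost every $(n,x)$.
\end{lemma}
\begin{proof}
Write $y=\htau(n)$, so that $x$ and $y$ have distributions $\mu$ and $\hat\mu$ under $\pi$. Put
\[
E=A-\hat A,\qquad \Psi_n=c_n-\hat c_n=g_n\circ A-g_n\circ\hat A .
\]
The function $E$ is continuous, compactly supported and of bounded variation. The function $\Psi_n$ has the sign of $E$, and $a|E|\le|\Psi_n|\le b|E|$. The hypothesis reads
\begin{equation}\label{eq:stuck}
\Psi_n(x)+L(n,x)\le\Psi_n(y).
\end{equation}
By Lemma~\ref{lem:strict}, it suffices to show that the open sets $P_+=\{E>0\}$ and $P_-=\{E<0\}$ are empty.

\emph{Step 1: mass balance.} By \eqref{eq:stuck}, $x\in P_+$ implies $y\in P_+$, and $y\in P_-$ implies $x\in P_-$. Hence
\[
\mu(P_+)\le\hat\mu(P_+),\qquad\mu(P_-)\ge\hat\mu(P_-).
\]
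By (Q2), $s\,dE=d\mu-d\hat\mu+dI-d\hat I$. The measure $dE$ gives total mass zero to each of $P_\pm$, because $E$ vanishes at the ends of their components. On $P_+$ the current state has a queue, so $dI=0$ there. Likewise $d\hat I=0$ on $P_-$. Thus
\[
\mu(P_+)-\hat\mu(P_+)=\int_{P_+}d\hat I\ge0,\qquad
\mu(P_-)-\hat\mu(P_-)=-\int_{P_-}dI\le0 .
\]
All four inequalities must be equalities. We conclude that $s\,dE=d\mu-d\hat\mu$ on $P_+\cup P_-$. We also conclude that, for almost every pair and either sign, $x\in P_\pm$ if and only if $y\in P_\pm$.

\emph{Step 2: a set with a known imbalance.} Suppose that $P$, one of the two sets, is nonempty. Let $u=\sup P$, so that $A(u)=\hat A(u)$. There is $q<u$ such that $A$ and $\hat A$ both map $[q,u]$ into $(-\infty,0]$, or both map it into $[0,\infty)$. This follows from monotonicity if $A(u)\le0$, and from continuity otherwise. On $[q,u]$, each $\Psi_n$ is therefore a positive constant times $E$.

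Choose $z$ and $\eta>0$ with $[z-\eta,z+\eta]\subset P\cap(q,u)$. For $\epsilon>0$ smaller than the minimum of $|E|$ on this interval, put
\[
Z=\{w\in P:\ w>z,\ |E(w)|<\epsilon\}\subset(z+\eta,u).
\]
Let $\phi$ be the projection of $\mathbb{R}$ onto $[0,\epsilon]$ if $P=P_+$, and onto $[-\epsilon,0]$ if $P=P_-$. The chain rule for continuous functions of bounded variation gives $\int_ZdE=\phi(E(u))-\phi(E(z))$. By Step~1,
\begin{equation}\label{eq:flux}
\mu(Z)-\hat\mu(Z)=
\begin{cases}-s\epsilon&\text{if }P=P_+,\\ \phantom{-}s\epsilon&\text{if }P=P_-.\end{cases}
\end{equation}

\emph{Step 3: the imbalance is impossible.} If $P=P_+$, consider the pairs with $y\in Z$. By Step~1 they have $x\in P$, so $0<\Psi_n(x)\le\Psi_n(y)\le b\epsilon$. If $P=P_-$, consider the pairs with $x\in Z$. They have $y\in P$, so $-b\epsilon\le\Psi_n(x)\le\Psi_n(y)<0$.

In both cases $L(n,x)\le b\epsilon$ by \eqref{eq:stuck}, and $0<|E(y)|\le b\epsilon/a$. Apply Lemma~\ref{lem:strict} to the sets $Z_\delta=\{0<|E|\le\delta/a\}$, with $\delta=b\epsilon$. It shows that the pairs considered satisfy $|x-y|<\eta$, apart from a mass $o(\epsilon)$. When $|x-y|<\eta$, both points lie in $P\cap(z,u)$, where \eqref{eq:stuck} implies $E(x)\le E(y)$. Both points then belong to $Z$.

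It follows that $\mu(Z)\ge\hat\mu(Z)-o(\epsilon)$ if $P=P_+$, and $\hat\mu(Z)\ge\mu(Z)-o(\epsilon)$ if $P=P_-$. Either bound contradicts \eqref{eq:flux} for small $\epsilon$.
\end{proof}

\subsection{A converging pressure-related dynamic}

Define the \emph{gain} of traveler $n$ as $G_\tau(n)=c_n(\tau(n)\mid\tau)-c_n(\htau(n)\mid\tau)$. Suppose that on day $k$ a measurable set $U_k$ of travelers reconsiders, according to the rule
\begin{equation}\label{eq:rule}
\tau^{k+1}(n)=
\begin{cases}\htau(n)&\text{if }n\in U_k\text{ and }G_{\tau^k}(n)>0,\\ \tau^k(n)&\text{otherwise.}\end{cases}
\end{equation}
Every step is strict and pressure-related. Taking $U_k=[0,N]$ for all $k$ gives a dynamic on the set of all states.

\begin{theorem}\label{thm:reference}
Let $\htau$ be an equilibrium of a monotone or diffuse population, and suppose every traveler belongs to infinitely many $U_k$. Under \eqref{eq:rule}, from any state $\tau^0$, almost every traveler reaches her equilibrium departure time after finitely many days and at most one move. The distance $\|\tau^k-\htau\|_\infty$ never increases, and $d(\tau^k)\to0$. In particular, the equilibrium is stable with respect to pressure-related dynamics.
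\end{theorem}
\begin{proof}
A traveler moves only to $\htau(n)$ and then stays there, so her distance from $\htau(n)$ never increases. The sets $S_k=\{\tau^k=\htau\}$ increase to a set $S$. Let $\tau^\infty$ equal $\htau$ on $S$ and $\tau^0$ elsewhere. The distributions of $\tau^k$ and $\tau^\infty$ are bounded by $\mu^0+\hat\mu$, so they are atomless. Since $\|F^k-F^\infty\|_\infty\le|S\setminus S_k|\to0$, the costs converge to those of $\tau^\infty$.

A traveler outside $S$ has $G_{\tau^k}(n)\le0$ infinitely often, so $G_{\tau^\infty}(n)\le0$. On $S$ this gain is zero. Lemma~\ref{lem:key} now gives $\tau^\infty=\htau$ almost everywhere, and \eqref{eq:d} gives $d(\tau^k)\to0$.
\end{proof}

\subsection{A converging local dynamic}

Rule \eqref{eq:rule} need not be local, since a traveler with positive gain may face pressure pointing away from $\htau(n)$. However, pressure depends on the departure rate, while costs depend continuously on cumulative departures. Very short moves can therefore reverse a traveler's pressure while barely changing her gain. Our construction repeats three operations:
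\begin{itemize}
\item find a definite mass of travelers with a definite gain (Lemma~\ref{lem:gain});
\item adjust the pressure on some of them, and move these to their equilibrium times (Lemma~\ref{lem:prepare});
\item remove the high departure rates that this has created (Lemma~\ref{lem:thin}).
\end{itemize}

\begin{lemma}\label{lem:gain}
For all $M,\Lambda,\varphi>0$ there is $v>0$ with the following property. If $\tau$ has rate at most $M$, $\|\tau\|_\infty\le\Lambda$ and $\|\tau-\htau\|_1\ge\varphi$, then $|\{G_\tau\ge v\}|\ge v$.
\end{lemma}
\begin{proof}
The gains in such states are uniformly bounded. If the claim fails, there are therefore such states $\tau_j$ with $\int[G_{\tau_j}]^+\,dn\to0$. Along a subsequence, the distributions of $(n,\tau_j(n))$ converge weakly to a mixed state $\pi$ with rate at most $M$, and the costs converge uniformly. The first marginal is fixed, so Lusin's theorem shows that integrals of continuous functions of $(\beta(n),\gamma(n),\htau(n),x)$ converge as well. Thus $\pi$ satisfies the hypothesis of Lemma~\ref{lem:key}, while $\int|x-\htau(n)|\,d\pi\ge\varphi$. This is a contradiction.
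\end{proof}

The next two lemmas are proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:prepare}
For all $M,\Lambda,v>0$ there is $\kappa>0$ with the following property. Suppose $\tau$ has rate at most $M$, $\|\tau\|_\infty\le\Lambda$, and $V=\{G_\tau\ge v\}$ has mass at least $v$. Then for every $\epsilon>0$, at most three strict local steps through states of bounded rate bring a subset of $V$ of mass at least $\kappa$ to their equilibrium departure times. Apart from the final moves of this subset, everyone stays within $\epsilon$ of her initial time.
\end{lemma}

\begin{lemma}\label{lem:thin}
Let $M\ge s/a$, and let $\tau$ be a regular state within uniform distance $\epsilon$ of a state with rate at most $M$. Then one strict local step, moving nobody by more than $2\epsilon$, leads from $\tau$ to a state with rate at most $8M$.
\end{lemma}

\begin{lemma}\label{lem:path}
Let $\tau$ have bounded rate, and let $\varphi,\delta>0$. There is a finite sequence of strict local steps, through states of bounded rate, from $\tau$ to a state at $L^1$ distance less than $\varphi$ from $\htau$. Every state $\tau'$ in the sequence satisfies $|\tau'-\htau|\le|\tau-\htau|+\delta$ almost everywhere.
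\end{lemma}
\begin{proof}
For a set $S$ of travelers, let $\tau_S$ equal $\htau$ on $S$ and $\tau$ elsewhere. By Lemma~\ref{lem:lip}, its rate is at most $M=\|r\|_\infty+s/a$. Put $\Lambda=\|\tau\|_\infty+\|\htau\|_\infty+1$. Take $v$ from Lemma~\ref{lem:gain} and $\kappa$ from Lemma~\ref{lem:prepare}, using the rate bound $8M$ in both. Under this bound the costs have a common Lipschitz constant. So there is $\rho>0$ such that any traveler with gain at least $v$ is at least $\rho$ away from $\htau(n)$.

Fix an integer $J>N/\kappa$. Define $\epsilon_0=0$ and $\epsilon_{j+1}=3(\epsilon_j+\epsilon)$, with $\epsilon>0$ so small that $\epsilon_J<\min\{\delta,\rho,1\}$.

We proceed in rounds, starting with $S_0=\emptyset$. Round $j<J$ begins in a state of rate at most $8M$ that is within $\epsilon_j$ of $\tau_{S_j}$. If its $L^1$ distance from $\htau$ is below $\varphi$, stop. Otherwise the travelers with gain at least $v$ have mass at least $v$, and they lie outside $S_j$ because $\epsilon_j<\rho$. Apply Lemma~\ref{lem:prepare}, and form $S_{j+1}$ by adding to $S_j$ the subset it provides. The resulting state is within $\epsilon_j+\epsilon$ of $\tau_{S_{j+1}}$. Lemma~\ref{lem:thin} then gives a state of rate at most $8M$ within $\epsilon_{j+1}$ of $\tau_{S_{j+1}}$.

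Completing $J$ rounds would give $|S_J|\ge J\kappa>N$, so the procedure stops. Every state visited is within $\delta$ of some $\tau_S$, which proves the last claim.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\htau$ be an equilibrium of a monotone or diffuse population. There is a dynamic $Y$ on the regular states, all of whose steps are strict, local and pressure-related, such that every regular $\tau$ satisfies
\[
\sup_k\|Y^k(\tau)-\htau\|_\infty\le6\|\tau-\htau\|_\infty,\qquad
\|Y^k(\tau)-\htau\|_1\to0,\qquad d(Y^k(\tau))\to0 .
\]
In particular, the equilibrium is stable with respect to local pressure-related dynamics.
\end{theorem}
\begin{proof}
Set $Y(\htau)=\htau$. If $\tau$ has unbounded rate, let $Y(\tau)$ be given by Lemma~\ref{lem:thin}, comparing $\tau$ with $\htau$ and taking $M=s/a$. This step makes the rate bounded and at most triples the uniform distance from $\htau$.

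Now let $\tau\ne\htau$ have bounded rate. For $i\in\{1,\infty\}$, let $\alpha_i(\tau)$ be the least integer power of $2$ strictly greater than $\|\tau-\htau\|_i$. Consider the finite sequences of strict local steps from $\tau$, through states of bounded rate, that keep both distances below $\alpha_i(\tau)$ and end at $L^1$ distance below $\alpha_1(\tau)/2$. Such sequences exist by Lemma~\ref{lem:path} with $\delta$ small. Let $\ell(\tau)\ge1$ be their least length, and let $Y(\tau)$ be the result of the first step of a shortest one.

Along an orbit, neither $\alpha_1$ nor $\alpha_\infty$ increases. In a step where neither decreases, $\ell$ decreases, because the rest of the chosen sequence is still admissible. So either the orbit reaches $\htau$, or one of $\alpha_1,\alpha_\infty$ tends to zero. In all cases the $L^1$ distance tends to zero. The departure distributions then converge weakly, and $d\to0$ by \eqref{eq:d}. The constant $6$ comes from $\alpha_\infty(\tau)\le2\|\tau-\htau\|_\infty$ and the possible initial tripling.
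\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:ordered}(a) uses the preferences only through the equilibrium inequality and a Lipschitz constant for each $g_n$. That part therefore holds for arbitrary Lipschitz schedule costs $\sigma_n$, provided the equilibrium has $\htau$ continuous and strictly increasing and $\hatt(n)=\tau_s+n/s$. Subject to this proviso, it covers identical travelers, nonlinear penalties and different preferred arrival times.

The contrast between Theorems~\ref{thm:ordered} and~\ref{thm:reference} does not come from freeing the departure window. In a monotone population, take a sufficiently small perturbation confined to travelers in a fixed closed subinterval of $(0,N)$. Under \eqref{eq:rule}, $F^k$ equals $\hat F$ near the ends of the window and stays uniformly close to it elsewhere. The queue thus occupies exactly the equilibrium window every day. If the initial profile is in $\Qc$ and lies below $\hat Q$ somewhere, the process converges, and by Theorem~\ref{thm:ordered}(a) some travelers must overtake others on the way.

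Heterogeneity does matter for Lemma~\ref{lem:key}. With identical travelers, choose an interval $[x_0-h,x_0+h]$ of equilibrium departure times that lead to early arrival, and reflect the departures in its right half about $x_0$. The cost rises by $[h-|x-x_0|]^+$, which is symmetric. Nobody then has a positive gain, and rule \eqref{eq:rule} stalls. In this sense the intuition of BBR, that strict individual optimality should help convergence, is correct.

Our positive results have clear limits. Rule \eqref{eq:rule} can be read as a published timetable that each traveler adopts only when it benefits her, but someone must compute the timetable. The dynamic of Theorem~\ref{thm:local} also needs detailed coordination and may use long moves, and we do not claim that it is continuous. We give no convergence rate for either dynamic.

\section{Concluding remarks}

In the model of BBR, the equilibrium is unstable with respect to order-preserving pressure-related dynamics, whether or not they are required to be local. It is stable with respect to pressure-related dynamics that may change the order, again with or without locality. The obstacle is that an ordered process keeps the traveler with the largest lag in a position that she has no reason to leave for an earlier one, and lets nobody pass her. Whether a rule that does not use the equilibrium can produce the necessary overtaking remains open.

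\appendix

\section{Strictness for diffuse populations}
\label{app:diffuse}

This appendix completes the proof of Lemma~\ref{lem:strict}. Let $x_0=\hat A^{-1}(0)$. The equilibrium cost of departing at $x$ is $w\hat A(x)-x$, where $w=1-\beta$ on the early side $x\le x_0$ and $w=1+\gamma$ on the late side $x\ge x_0$.

We first show that, for each $\beta\in(0,1)$ and $\gamma>0$, this function has exactly one minimizer on each side. A minimizer exists by (Q1). Suppose that $x_1<x_2$ are two minimizers on the same side, and that a traveler with coefficient $w'$ on that side departs optimally at $x\in(x_1,x_2)$. Then
\begin{align*}
w'[\hat A(x)-\hat A(x_1)]&\le x-x_1\le w[\hat A(x)-\hat A(x_1)],\\
w[\hat A(x_2)-\hat A(x)]&\le x_2-x\le w'[\hat A(x_2)-\hat A(x)],
\end{align*}
so $w'=w$. Such travelers have mass zero, and hence $\hat A(x)=\max\{\hat A(x_1),x\}$ on $[x_1,x_2]$. There the function $w\hat A(x)-x$ is convex, with slopes in $\{-1,w-1\}$, neither of which is zero. It cannot be minimal at both ends, a contradiction.

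Denote the minimizers by $x^-(\beta)$ and $x^+(\gamma)$, and fix $\eta>0$. By uniqueness and compactness of the parameter range, there is $\zeta>0$ such that any time at least $\eta/2$ from the minimizer on its side costs at least $\zeta$ more than that minimizer. Choose $\eta'\in(0,\eta/2)$ so that every $\hat c_n$ varies by less than $\zeta/2$ on $[x_0-\eta',x_0+\eta']$.

Let $\epsilon<\zeta/2$. Take $n\in T(\eta,\epsilon)$ with $\htau(n)=x^-(\beta(n))$, and let $x$ be a time witnessing her membership. Then $x>x_0+\eta'$. Otherwise $\min\{x,x_0\}$ would be on the early side, at least $\eta/2$ from $\htau(n)$, with loss below $\zeta$. Her parameters therefore satisfy
\[
0\le\min_{x\ge x_0+\eta'}\big\{(1+\gamma)\hat A(x)-x\big\}-\min_{x\le x_0}\big\{(1-\beta)\hat A(x)-x\big\}\le\epsilon .
\]
The first minimum increases in $\gamma$ at rate at least $\hat A(x_0+\eta')>0$. For each $\beta$, this confines $\gamma$ to an interval of length at most $\epsilon/\hat A(x_0+\eta')$.

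The same argument applies to travelers with $\htau(n)=x^+(\gamma(n))$, with the two sides and the two parameters exchanged. Since the joint density is bounded, there is $C=C(\eta)$ such that every Borel set $Z$ satisfies
\[
|\{n\in T(\eta,\epsilon):\htau(n)\in Z\}|\le C\epsilon\,\big(|\{\beta:x^-(\beta)\in Z\}|+|\{\gamma:x^+(\gamma)\in Z\}|\big),
\]
where $\beta$ and $\gamma$ range over fixed compact intervals. Taking $Z=\mathbb{R}$ and letting $\epsilon\to0$, for each rational $\eta>0$, proves the first claim of the lemma. For $Z=Z_\epsilon$ the bracket tends to zero, which proves the second. \qed

\section{Construction of local steps}
\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:prepare}]
We use two elementary facts. First, a traveler with nonzero pressure strictly gains from every sufficiently short move in the favored direction. So the mass of such travelers for whom some such move of length at most $h$ is not strictly improving tends to zero with $h$. Second, if $f$ is integrable and $\chi$ is bounded and periodic with mean $\bar\chi$, then $\int f(x)\chi(x/h)\,dx\to\bar\chi\int f$ as $h\to0$.

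Moving everyone by at most $\epsilon$ changes $F$ by at most $M\epsilon$, and the costs in state $\tau$ are uniformly Lipschitz. After reducing $\epsilon$, we may therefore assume that such moves keep the gains on $V$ positive and preserve the sign of $\htau-\tau$ on $V$. It then suffices to arrange, by at most two steps of short moves, that $(\htau-\tau)p\le0$ on a subset of $V$ of mass at least $\kappa$. That subset moves to $\htau$ in the last step. The short moves below are piecewise affine, so all rates stay bounded.

Put $\rho=v/(16\Lambda)$. For any group of travelers, those departing at times where the group's own rate is below $\rho$ have mass at most $v/8$. One of the following three cases holds on a set $V_1\subset V$ of mass at least $v/3$.

\emph{Case I: $(\htau-\tau)p\le0$.} No preparation is needed.

\emph{Case II: $\htau<\tau$ and $p<0$.} Choose $h<\epsilon$ and $V_2\subset V_1$ of mass at least $v/4$ such that every postponement by at most $h$ is strictly improving on $V_2$. Choose $\omega\in(0,1)$ with $\rho/\omega>s/a$. In each interval $[jh,(j+1)h)$, contract the departure times of $V_2$ toward the right endpoint by the factor $\omega$. This is a strict local step. A mass of at least $v/8$ comes from times where the rate of $V_2$ was at least $\rho$. These travelers now depart at times where the rate exceeds $s/a$, so they have $p>0$.

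\emph{Case III: $\htau>\tau$ and $p>0$.} Almost all of these travelers meet a queue. Indeed, $A'=1$ almost everywhere on $\{A(x)=x\}$, so positive pressure there means that the traveler is late. By (Q1) every later time would then cost more, contrary to her positive gain.

Since $v/3-v/8>v/6$, there is a compact set $K$ of times, carrying a mass of at least $v/6$ of $V_1$, on which $A(x)>x$, $A(x)\ne0$, and the rate of $V_1$ is at least $\rho$. Reduce $\epsilon$ so that moves of at most $\epsilon$ preserve, on $K$, both the presence of a queue and the sign of $A$. By \eqref{eq:p}, the pressure on a traveler who stays at a point of $K$ then changes only through the rate at that point. Put $\theta=\min\{\rho,s/b\}/3$ and $\lambda=\min\{1,\theta/M\}/2$, and define
\[
C_h=\bigcup_{j\in\mathbb{Z}}[2jh,(2j+1)h).
\]

The first step consists of two kinds of move, each made only by those for whom it is strictly improving.
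\begin{itemize}
\item Every traveler in $C_h$ with nonzero pressure moves by $h$ in the favored direction, and so leaves $C_h$. Call those for whom this is not strictly improving \emph{stragglers}. Their mass is $o(1)$ as $h\to0$.
\item Members of $V_1$ in $K\cap[(2j+1)h,(2j+1+\lambda)h)$ move by the increasing affine map from the latter interval onto $[2jh,(2j+1)h)$. This takes them earlier by at most $h$. Let $W$ be the set of those who move in this way.
\end{itemize}
The two facts above give $|W|\ge\lambda v/6-o(1)$. The new rate of $W$ is at most $\lambda M<\theta$.

Let $K'$ be the part of $K\cap C_h$ where the stragglers have rate below $\theta$. The rest of $K\cap C_h$ has measure $o(1)$, as does the set of points outside $K$ but within $h$ of it. Since the rate of $W$ is bounded, all but a mass $o(1)$ of $W$ lands in $K'$. Fix $h<\epsilon/2$ such that a mass of at least $\lambda v/8$ does so.

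After this step, $K'$ holds only members of $W$, stragglers, and travelers whose pressure was zero. Let $r_0$ be the rate of this last group. On $K'$ the total rate was at least $r_0+\rho$, and it is now below $r_0+2\theta$. It has strictly fallen, so the last group now has negative pressure.

In the second step, the members of that group in $K'\cap C_{h'}$ postpone by $h'$, if this is strictly improving. They land outside $C_{h'}$. As $h'\to0$, those left behind have mass $o(1)$, so their rate is below $\theta$ outside a set of measure $o(1)$. On the rest of $K'\cap C_{h'}$ the total rate is below $3\theta\le s/b$, so the pressure is negative. The mass of $W$ there tends to half its mass in $K'$, hence to at least $\lambda v/16$. Fix $h'<\epsilon/2$ for which it exceeds $\lambda v/20$.

Thus $\kappa=\lambda v/20$ works in all three cases, and it depends on neither $\tau$ nor $\epsilon$.
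\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
We use the construction behind Riesz's rising sun lemma. Let $H(x)=F(x)-2Mx$, and let $B$ be the set where $F'$ exists and exceeds $4M$. For $x\in B$ we have $H<H(x)$ just to the left of $x$, while $H\to+\infty$ at $-\infty$. So
\[
y(x)=\max\{y<x:H(y)=H(x)\}
\]
exists, and $H<H(x)$ on $(y(x),x)$. Move every traveler at $x\in B$ to $y=y(x)$.

These travelers have positive pressure and move earlier. Since $F(x)-F(y)=2M(x-y)$, property (Q2) gives
\[
c_n(x)-c_n(y)\ge(2aM/s-1)(x-y)>0 .
\]
The hypothesis gives $F(x)-F(y)\le M(x-y+2\epsilon)$, so $x-y\le2\epsilon$.

It remains to bound the new rate. The map $y(\cdot)$ preserves $H$. It is injective, because $x$ is the first point after $y(x)$ at which $H$ returns to the same level. Its image lies in the set $B'$ of points where $H$ does not have a positive derivative, and $|H'|\le2M$ almost everywhere on $B'$.

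Since $H$ is locally absolutely continuous, the area formula $\int_X|H'|\,dx=\int\#\big(X\cap H^{-1}(l)\big)\,dl$ holds for Borel sets $X$. For a Borel set $S$, the map $y(\cdot)$ sends each level of $H$ in $y^{-1}(S)$ injectively into the same level in $S\cap B'$. As $r\le2H'$ on $B$, the mass moved into $S$ is
\[
\int_{y^{-1}(S)}r\,dx\le2\int_{y^{-1}(S)}|H'|\,dx\le2\int_{S\cap B'}|H'|\,dx\le4M|S| .
\]
Those who stay have rate at most $4M$. The new state is therefore regular, with rate at most $8M$.
\end{proof}

\end{document}
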